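\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{On the Frequency of Counterexamples to the\\ Randomized Metric Distortion Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized metric distortion conjecture asserted that every preference profile admits a lottery over the candidates with distortion at most 2. It is false, and we ask how often it is false when $n$ voters rank $m$ candidates independently and uniformly at random. For every fixed $m\ge3$, the probability of a counterexample converges as $n\to\infty$ to a positive limit, which we determine exactly. For three candidates it is $\frac12-\frac{7}{4\sqrt{13}}\approx1.46\%$. We obtain this from a closed form and a limit law for the instance-optimal distortion. In contrast, as $m\to\infty$ the probability of a counterexample tends to zero, uniformly in $n$. Thus the conjecture is true for almost every profile with many candidates, whatever the number of voters.
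\end{abstract}

\section{Introduction}

A voting rule sees how the voters rank the candidates, but not what each candidate would cost them. \emph{Distortion} \cite{PR} measures the resulting loss: it is the largest ratio between the total cost of the outcome and that of the best candidate, over all costs that agree with the rankings. When the costs are distances in a metric space, the optimal distortion of a deterministic rule is 3 \cite{ABEPS,GHS}.

A randomized rule cannot guarantee distortion below 2 \cite{AP}, and Goel, Krishnaswamy and Munagala \cite{GKM} conjectured that 2 is attainable. Pulyassary and Swamy \cite{PS} gave a linear program for the \emph{instance-optimal distortion} $D(\sigma)$, the least distortion of any lottery on a given profile $\sigma$. They used it to exhibit a profile with seven voters and seven candidates for which $D(\sigma)\approx2.063164$. Independently, Charikar and Ramakrishnan \cite{CR} found counterexamples for every $m\ge3$, with lower bounds approaching $2.1126$. The worst-case upper bound has since been lowered to $2.753$ \cite{CRWW}, $2.5$ \cite{Frank,Ye}, $2.1361$ \cite{Shah} and $2.1248$ \cite{Cai}.

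These results concern the worst profile, and do not say whether counterexamples are exceptional. For Condorcet's paradox the corresponding question is classical. With three candidates and many independent, uniformly random ballots (\emph{impartial culture}), the probability of a majority cycle tends to about $8.77\%$ \cite{Guilbaud}. For metric distortion, the closest work that we know is by Frank and Lederer \cite{FL}, who evaluate several established rules on random profiles. Under impartial culture the distortion of random dictatorship approaches 2 as the electorate grows, but this does not reveal on which side of 2 the optimum lies. Averaging over random \emph{utilities}, as in \cite{GKPSZ}, is a different model. Here only the profile is random, and the metric is chosen adversarially afterwards.

We show that, under impartial culture with $m\ge3$ fixed, $n(D(\sigma)-2)$ converges to a weighted difference of two independent chi-squared variables. This gives the exact limiting probability of a counterexample, which is always positive (Theorem~\ref{thm:limit}). The proof also explains why counterexamples occur: near the uniform profile, they arise when the Borda scores and the plurality scores are sufficiently negatively correlated. We then show that the probability of a counterexample tends to zero as $m\to\infty$, with no assumption on $n$ (Theorem~\ref{thm:many}). This does not follow from the limit law. With few voters and many candidates a random profile resembles a Colonel Blotto game, and with three voters one of the inequalities that we need has no slack at all. We rely on the description of worst-case metrics developed in \cite{CR,CRWW}, and recall the part that we need in the next section.

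\section{Preliminaries}

Let $\mathcal C$ be a set of $n$ voters and $\F$ a set of $m$ candidates. A profile $\sigma$ assigns to each voter $v$ a strict ranking $\succ_v$ of $\F$. A metric $d$ on $\mathcal C\cup\F$, in which points may be colocated, is \emph{consistent} with $\sigma$ if $i\succ_v j$ implies $d_{iv}\le d_{jv}$. Put $\cost(i)=\frac1n\sum_v d_{iv}$, and let $\Delta_\F$ be the set of lotteries over $\F$. The distortion of $q\in\Delta_\F$ is the least $D$ such that
\[ \sum_{j}q_j\cost(j)\le D\min_{o\in\F}\cost(o)\qquad\text{for every consistent } d. \]
The minimum over $q$ is $D(\sigma)$, and $\sigma$ is a \emph{counterexample} if $D(\sigma)>2$. A \emph{random profile} has independent, uniformly distributed rankings. We write w.h.p.\ for ``with probability tending to 1''. Norms are Euclidean and logarithms are natural.

For $I,J\subseteq\F$, let $s_{I\succ J}$ be the fraction of voters who rank every member of $I$ strictly above every member of $J$; we omit braces around singletons. Let $p_i$ be the fraction who rank $i$ first. Define matrices by $M_{ij}=s_{i\succ j}$ and $A=M-M^T$, so that $2M=\one\one^T-\Id+A$.

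\begin{lemma}[\cite{CR,CRWW}]\label{lem:cuts}
Let $q\in\Delta_\F$ and $\lambda\ge0$.
\begin{enumerate}[(a)]
\item If $q$ has distortion at most $1+2\lambda$, then $Mq\le\lambda(\one-p)$.
\item The distortion of $q$ is at most $1+2\lambda$ provided that
\begin{equation}\label{eq:cut}
\sum_{j\notin I}q_j\,s_{I\succ j}\le\lambda\,(1-s_{o\succ\F\setminus I})\qquad\text{whenever } o\in I\subsetneq\F.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $o\in\F$, let $d^o_{ov}$ be 0 if $v$ ranks $o$ first and 1 otherwise. Let $d^o_{jv}$ be $d^o_{ov}+2$ if $o\succ_v j$ and $d^o_{ov}$ otherwise. These distances extend to a consistent metric, the \emph{$(0,1,2,3)$-metric} of \cite[Definition 2 and Proposition 3]{CR}. In it, $\cost(o)=1-p_o$ and $\cost(j)-\cost(o)=2M_{oj}$.

(b) Fix a consistent $d$ with optimal candidate $o$, and put $I_t=\{i:d_{oi}\le t\}$. If $i=j$ or $j\succ_v i$, then $d_{jv}\le d_{iv}\le d_{ov}+d_{oi}$. Minimizing over such $i$ and averaging over $v$ gives $\cost(j)-\cost(o)\le\int_0^\infty s_{I_t\succ j}\,dt$. If $j\succ_v o$, then $d_{oj}\le2d_{ov}$. Maximizing over such $j$ and averaging gives $2\cost(o)\ge\int_0^\infty(1-s_{o\succ\F\setminus I_t})\,dt$. Now integrate \eqref{eq:cut}, noting that both integrands vanish once $I_t=\F$.
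\end{proof}

For $I=\{o\}$, condition \eqref{eq:cut} is exactly row $o$ of the inequality in (a).

\section{Instance-optimal lotteries for balanced profiles}

The optimal solution found in \cite{PS} has a special form. The lottery has full support, and the voter--candidate distances in its dual certificate are multiples of those in the metrics $d^o$. In this section we show that large random electorates share this form. Keeping only the metrics $d^o$ gives the following relaxation, studied in \cite{CR}:
\begin{equation}\label{eq:game}
\lambda(\sigma)=\min\{\lambda\ :\ Mq\le\lambda(\one-p),\ q\in\Delta_\F\}.\tag{Game}
\end{equation}

Call $\sigma$ \emph{$\delta$-balanced} if $s_{I\succ j}$ and $s_{j\succ I}$ are within $\delta$ of $1/(|I|+1)$ whenever $j\notin I$ and $1\le|I|\le4$. By Hoeffding's inequality, a random profile is $\delta$-balanced except with probability at most $4m^5e^{-2\delta^2n}$. For fixed $\delta$, it is therefore $\delta$-balanced w.h.p.\ whenever $n/\log m\to\infty$.

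\begin{theorem}\label{thm:balanced}
There is an absolute constant $\delta>0$ such that every $\delta$-balanced profile with $m\ge3$ has $D(\sigma)=1+2\lambda(\sigma)$. Its instance-optimal lotteries are exactly the optimal solutions of \eqref{eq:game}.
\end{theorem}
\begin{proof}
Take $\delta\le0.01$, and let $(q,\lambda)$ be optimal for \eqref{eq:game}. Summing the $m$ constraints gives $(m-1)(\frac12-\delta)\le\lambda(m-1)$, so $\lambda\ge\frac12-\delta$. By Lemma~\ref{lem:cuts}, it suffices to verify \eqref{eq:cut} for $|I|\ge2$. Let $r=m-|I|$.

If $r\ge3$, the left side of \eqref{eq:cut} is at most $\frac13+\delta$, and the right side is at least $(\frac12-\delta)(\frac34-\delta)$. If $|I|\ge4$, the left side is at most $\frac15+\delta$, and the right side is at least $(\frac12-\delta)^2$. The inequality holds in both cases.

Otherwise $m\le5$, so $p_o=\frac1m+O(\delta)$ for all $o$. The uniform lottery shows that $\lambda\le\frac12+O(\delta)$. Constraint $o$ then gives $q_o\ge\frac1m-O(\delta)$, and hence $q=\frac1m\one+O(\delta)$. The two sides of \eqref{eq:cut} are thus
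\[ \frac{r}{m(|I|+1)}+O(\delta)\qquad\text{and}\qquad\frac{r}{2(r+1)}+O(\delta). \]
Since $m(|I|+1)\ge3m>2(r+1)$, the inequality holds for small $\delta$.
\end{proof}

Let $b=A\one$ and $e=p-\frac1m\one$. These are the centered Borda and plurality scores: $b_i$ is the average over the voters of $m+1-2\operatorname{rank}_v(i)$.

\begin{theorem}\label{thm:formula}
For each $m\ge3$ there is $\delta_m>0$ such that every $\delta_m$-balanced profile has a unique instance-optimal lottery. It has full support and is proportional to $M^{-1}(\one-p)$. Moreover, with $\hat b=(\Id+A)^{-1}b$,
\begin{equation}\label{eq:formula}
D(\sigma)=2-\frac{\langle\hat b,\ \hat b+me\rangle}{m\,\langle\one-\hat b,\ \one-p\rangle}.
\end{equation}
Here, when $m>5$, we additionally assume that $\|e\|\le\delta_m$.
\end{theorem}
\begin{proof}
As $\delta_m\to0$, the matrix $M$ tends to the invertible matrix $\frac12(\one\one^T-\Id)$, and $p$ tends to $\frac1m\one$. Hence, for small $\delta_m$, the vectors $M^{-1}(\one-p)$ and $y^T=\one^TM^{-1}$ are positive. As in \cite{CR}, every feasible solution of \eqref{eq:game} satisfies $1=y^TMq\le\lambda\,y^T(\one-p)$. Equality holds exactly when $Mq=\lambda(\one-p)$, which is attained by normalizing $M^{-1}(\one-p)$. Theorem~\ref{thm:balanced} now gives the claims about the lottery.

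Write $D(\sigma)=2+g$, so that $2\lambda=1+g$. The equation $2Mq=2\lambda(\one-p)$ becomes
\[ (\Id-A)q=p-g(\one-p). \]
Since $A$ is skew-symmetric, $\Id+A$ is invertible. Let $w=(\Id+A)^{-1}\one=\one-\hat b$. Multiplying the equation by $w^T$ gives $1=\langle w,p\rangle-g\langle w,\one-p\rangle$, that is, $g=-\langle\hat b,p\rangle/\langle w,\one-p\rangle$. Skew-symmetry also gives $\langle w,\one\rangle=w^T(\Id+A)w=\|w\|^2$, which rearranges to $\langle\hat b,\one\rangle=\|\hat b\|^2$. Therefore $m\langle\hat b,p\rangle=\langle\hat b,\hat b+me\rangle$.
\end{proof}

Near the uniform profile, $\hat b$ agrees with $b$ to first order, and the denominator in \eqref{eq:formula} is close to $m(m-1)$. So the conjecture fails there exactly when $\langle\hat b,e\rangle<-\|\hat b\|^2/m$.

\subsection{The probability of a counterexample}

\begin{theorem}\label{thm:limit}
Fix $m\ge3$, and put $R=\sqrt{(m+1)(m+10)}$. For a random profile, as $n\to\infty$,
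\[ n\,(D(\sigma)-2)\ \longrightarrow\ \frac{(R-m-4)\,W-(R+m+4)\,U}{6(m-1)} \]
in distribution, where $U$ and $W$ are independent $\chi^2_{m-1}$ variables. Consequently,
\[ \Pr[D(\sigma)>2]\ \longrightarrow\ \pi_m:=\Pr\left[\mathrm{Beta}\Big(\frac{m-1}2,\frac{m-1}2\Big)<\frac12-\frac{m+4}{2R}\right]>0. \]
\end{theorem}
\begin{proof}
We have $A\to0$ and $e\to0$ in probability, and Theorem~\ref{thm:formula} applies w.h.p. The pair $(b,me)$ is an average of $n$ independent terms. Each term is obtained by applying one uniformly random permutation to the coordinates of both
\[ x=(m-1,m-3,\dots,1-m)\qquad\text{and}\qquad x'=(m-1,-1,\dots,-1). \]
If two vectors $y,y'$ with coordinate sum zero are permuted in this way, their cross-covariance matrix is $\frac{\langle y,y'\rangle}{m-1}(\Id-\frac1m\one\one^T)$. Here $\|x\|^2=m(m^2-1)/3$ and $\langle x,x'\rangle=\|x'\|^2=m(m-1)$.

By the central limit theorem, $\sqrt n\,(b,b+me)$ converges to a centered Gaussian pair $(Z,Z')$. In an orthonormal basis of $\one^\perp$, the $m-1$ pairs $(Z_k,Z'_k)$ are independent, each with covariance matrix
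\[ \frac m3\begin{pmatrix}m+1&m+4\\ m+4&m+10\end{pmatrix}. \]
By \eqref{eq:formula} and Slutsky's theorem, $n(D(\sigma)-2)\to-\langle Z,Z'\rangle/(m(m-1))$.

The correlation of $Z_k$ and $Z'_k$ is $\rho=(m+4)/R$. Two standard Gaussians with correlation $\rho$ can be written as $\sqrt{(1+\rho)/2}\,\xi\pm\sqrt{(1-\rho)/2}\,\xi'$, with $\xi,\xi'$ independent standard Gaussians. Hence
\[ \langle Z,Z'\rangle=\frac{mR}{6}\big((1+\rho)U-(1-\rho)W\big), \]
which gives the limit law. The limit has no atom at zero, and it is positive exactly when $U/(U+W)<(1-\rho)/2$. The ratio $U/(U+W)$ has the stated beta distribution. Finally, $R^2-(m+4)^2=3(m-2)>0$, so $\rho<1$ and $\pi_m>0$.
\end{proof}

For $m=3$ the beta distribution is uniform, so $\pi_3=\frac12-\frac7{4\sqrt{13}}$. The first few values, rounded, are as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$m$ & 3 & 4 & 5 & 6 & 7\\
\midrule
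$\pi_m$ & $1.46\%$ & $0.55\%$ & $0.19\%$ & $0.066\%$ & $0.022\%$\\
\bottomrule
\end{tabular}
\end{center}
Since $1-\rho=\Theta(1/m)$ and the beta density is $e^{O(m)}(t(1-t))^{(m-3)/2}$, we have $\pi_m=m^{-(1/2+o(1))m}$.

\section{An upper bound for random profiles with many candidates}

We now let $m$ grow, and allow $n$ to depend on $m$ arbitrarily.

\begin{theorem}\label{thm:many}
For random profiles with $n$ voters and $m$ candidates, $\displaystyle\lim_{m\to\infty}\ \sup_{n\ge1}\ \Pr[D(\sigma)>2]=0$.
\end{theorem}

Random dictatorship has distortion at most $3-2/n$ \cite{AP}, so there are no counterexamples with $n\le2$. By passing to subsequences, it suffices to show that $D(\sigma)\le2$ w.h.p.\ as $m\to\infty$ in four cases: $n\ge m^{1/100}$; $164\le n<m^{1/100}$; $n\ge4$ fixed; and $n=3$. These are treated in the four subsections below. We generate the profile from independent uniform scores $X_{vj}\in[0,1]$, with each voter preferring higher scores, and write $X_j=(X_{vj})_v$.

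In the last three cases we apply Lemma~\ref{lem:cuts}(b) with $\lambda=\frac12$. Given $o\in I\subsetneq\F$, let $N$ be the set of voters who rank $o$ above all of $\F\setminus I$. We must show that
\begin{equation}\label{eq:half}
\sum_{j\notin I}q_j\,s_{I\succ j}\le\frac{n-|N|}{2n}.
\end{equation}
We will use two observations repeatedly. First, the left side is at most $(Mq)_i$ for every $i\in I$, so the bound $Mq\le\frac12\one$ settles the case $N=\emptyset$. Second, if $v\in N$, then $I$ contains everything that $v$ ranks weakly above $o$, including the favorite of $v$.

A \emph{maximal lottery} \cite{Fishburn} is a lottery $q$ with $Aq\le0$. One exists by the minimax theorem, and it satisfies $Mq\le\frac12\one$. The next bound comes from the analysis of maximal lotteries in \cite{CRWW}.

\begin{lemma}\label{lem:ml}
If $q$ is a maximal lottery and $o\notin J$, then $q(J)\le2(1-s_{o\succ J})$.
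\end{lemma}
\begin{proof}
Assume $q(J)>0$, and put $t=2(1-s_{o\succ J})$. Since $q^TAq=0$, the vector $Aq$ vanishes on the support of $q$. Thus $\sum_{j\in J,\,i\notin J}q_jq_iA_{ji}=\sum_{j\in J}q_j(Aq)_j=0$. For $j\in J$ and $i\notin J$, we have $A_{oj}\ge1-t$ and $A_{oi}\ge A_{ji}-t$. Average the second inequality over $j$ with weights $q_j/q(J)$. Summing against $q$ then gives $0\ge(Aq)_o\ge q(J)-t$.
\end{proof}

\subsection{Polynomially many candidates}

Suppose that $n\ge m^{1/100}$, and put $\tau=\sqrt{(\log m)/n}=o(1)$. We show that the dual certificate of a counterexample would be spread over many candidates, and that the candidates with the highest total scores would defeat it.

By Theorem~\ref{thm:balanced}, w.h.p.\ $D(\sigma)>2$ implies $\lambda(\sigma)>\frac12$. In that case the minimax theorem gives $z\in\Delta_\F$ with $2(z^TM)_j>1-\langle z,p\rangle$ for all $j$. Writing $z=\frac1m\one+h$, this reads
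\[ (Az)_j+h_j<\langle h,e\rangle\qquad\text{for all }j. \]
Averaging with weights $z_j$ gives $\|h\|^2<\langle h,e\rangle$, so $\|h\|<\|e\|$. Since $\E\|e\|^2\le1/n$, we have $\|e\|=o(\tau)$ w.h.p. With $\gamma=1/300$, it follows that
\begin{equation}\label{eq:spread}
\max_j\,(Az)_j\le o(\tau)\qquad\text{and}\qquad\max_jz_j\le m^{-\gamma}.
\end{equation}
We show that w.h.p.\ no lottery satisfies \eqref{eq:spread}.

Let $\beta_j=\frac1n\sum_v(2X_{vj}-1)$. These variables are independent and have variance $1/(3n)$. Put $a(t)=\tau\sqrt{2t/3}$. As $\log m=o(n)$, the moderate deviation principle for bounded independent summands \cite[Theorem 3.7.1]{DZ} gives $\Pr[\beta_j>a(t)]=m^{-t+o(1)}$ for each fixed $t>0$. So w.h.p.\ at most $m^{3\gamma/4}$ of the $\beta_j$ exceed $a(1-\gamma/2)$, none exceeds $a(2)$, and at least $m^{\gamma/8}$ exceed $a(1-\gamma/4)$. In particular, \eqref{eq:spread} implies
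\[ \langle z,\beta\rangle\le a(1-\gamma/2)+m^{-\gamma/4}a(2)=a(1-\gamma/2)+o(\tau). \]
Define the constant $\eta>0$ by $2\eta\tau=a(1-\gamma/4)-a(1-\gamma/2)$, and fix an integer $k>8/\eta^2$.

Let $\psi(x,y)=\operatorname{sgn}(x-y)-2(x-y)$. Hoeffding's decomposition of $A$ is
\[ A_{ij}=\beta_i-\beta_j+\frac1n\sum_v\psi(X_{vi},X_{vj}). \]
The function $\psi$ is antisymmetric, is bounded by 1, and has mean zero in either argument. For $k$-sets $S,T\subseteq\F$, let $\Psi_v=k^{-2}\sum_{i\in S,\,j\in T}\psi(X_{vi},X_{vj})$. Diagonal terms vanish, opposite pairs cancel, and the remaining terms are uncorrelated. Thus $\Psi_v$ has mean zero and variance at most $k^{-2}$, and $|\Psi_v|\le1$. For large $m$, Bernstein's inequality gives
\[ \Pr\Big[\frac1n\sum_v\Psi_v<-\eta\tau\Big]\le\exp\Big(-\frac{n\eta^2\tau^2}{2k^{-2}+2\eta\tau/3}\Big)\le m^{-\eta^2k^2/4}=o(m^{-2k}). \]
So w.h.p.\ this event occurs for no pair $(S,T)$.

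Choose $S$ to consist of $k$ candidates with $\beta_i>a(1-\gamma/4)$. Since $z_j\le1/k$ for all $j$, the lottery $z$ is a convex combination of uniform lotteries on $k$-sets $T$. Therefore
\[ \frac1k\sum_{i\in S}(Az)_i\ge a(1-\gamma/4)-\langle z,\beta\rangle-\eta\tau\ge\eta\tau-o(\tau), \]
which contradicts \eqref{eq:spread}.

\subsection{Far more candidates than voters}

Suppose that $164\le n<m^{1/100}$. We compute a maximal lottery without the candidates who are near the top of some ballot, and then show that none of them threatens it.

Put $\alpha=m^{-1/20}$ and $\zeta=m^{-2/3}$. Call $j$ \emph{low} for $v$ if $X_{vj}\le\alpha$, \emph{high} for $v$ if $X_{vj}\ge1-\alpha$, and \emph{special} for $v$ if $X_{vj}\ge1-\zeta$. A candidate is \emph{ordinary} if it is special for nobody, that is, if $X_j\in Q:=[0,1-\zeta)^n$. Let $\mathcal G$ be the family of functions $g(x)=\sum_vg_v(x_v)$ on $[0,1)^n$ in which each $g_v$ is nondecreasing, depends only on $\lfloor mx_v\rfloor$, and takes values in $\{0,\frac1n,\dots,1\}$. Then $|\mathcal G|\le(m+1)^{n^2}$. The following hold w.h.p.
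\begin{enumerate}[(i)]
\item Every candidate is high for at most 40 voters and low for at most 40 voters.
\item No candidate is special for two voters, and at most $2nm^{1/3}$ candidates are special.
\item For all voters $u\ne v$, some candidate is special for $v$ and low for $u$.
\item For all $g\in\mathcal G$, if $\{x\in Q:g(x)>n/2\}$ has volume at least $\kappa:=2n^2\log(m+1)/m$, then it contains some $X_j$.
\end{enumerate}
Indeed, the count in (ii) follows from a Chernoff bound, and the other four failure probabilities are at most $2m(n\alpha)^{41}$, $mn^2\zeta^2$, $n^2e^{-m\zeta\alpha}$ and $|\mathcal G|e^{-\kappa m}$, respectively.

Let $q$ be a maximal lottery of the profile restricted to the ordinary candidates, selected as a function of that restricted profile. Put $F_v(t)=q\{j:X_{vj}<t\}$ and $f(x)=\sum_vF_v(x_v)$, so that $f(X_o)=n(Mq)_o$ for every $o\in\F$. Round $f$ down to $g\in\mathcal G$ by setting $g_v(t)=\frac1n\lfloor nF_v(\lfloor mt\rfloor/m)\rfloor$. Then
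\[ g_v(t)\le F_v(t)\qquad\text{and}\qquad F_v(t)\le g_v(t+\tfrac1m)+\tfrac1n. \]
Every ordinary $o$ has $g(X_o)\le f(X_o)\le n/2$. By (iv), $\vol\{x\in Q:g(x)>n/2\}<\kappa$.

Next we lower the threshold. Suppose that $x\in Q$ and $\frac n2-\frac52<g(x)\le\frac n2$. By (i),
\[ \sum_vg_v(1-\alpha/2)\ge\sum_vF_v(1-\alpha)-1\ge n-41. \]
The differences $g_v(1-\alpha/2)-g_v(x_v)$ therefore sum to at least $n/2-41\ge n/4$, and the ten largest sum to at least $5/2$. Replacing those ten coordinates of $x$ by any values in $[1-\alpha/2,1-\zeta)$ makes $g$ exceed $n/2$. This interval has length at least $\alpha/3$. So, for each fixed set of ten coordinates, the points $x\in Q$ for which such a replacement works have volume at most $(3/\alpha)^{10}\kappa$. Shifting every coordinate by $1/m$ moves volume at most $n/m$ out of $Q$, and hence
\begin{equation}\label{eq:volume}
\vol\Big\{x\in Q:f(x)>\frac n2-\frac32\Big\}\le\frac nm+\big(1+n^{10}(3/\alpha)^{10}\big)\kappa=O(m^{-0.37}).
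\end{equation}

Condition on which candidates are special for which voters, and on the scores of the ordinary candidates. This determines $f$, and whether \eqref{eq:volume} and (ii) hold. If $t$ is special for exactly one voter, its other scores are still independent and uniform on $[0,1-\zeta)$, and its special score contributes at most 1 to $f(X_t)$. As $\vol Q\to1$, we get $f(X_t)>\frac{n-1}2$ with probability $O(m^{-0.37})$. There are at most $2nm^{1/3}=o(m^{0.37})$ special candidates, so w.h.p.
\begin{equation}\label{eq:special}
(Mq)_t\le\frac{n-1}{2n}\qquad\text{for every special }t.
\end{equation}
Since $q_t=0$ for special $t$, this makes $q$ a maximal lottery of the whole profile.

It remains to check \eqref{eq:half} for $N\ne\emptyset$. If $|N|=1$, then $I$ contains a favorite, which is special by (iii), and \eqref{eq:special} applies. If $|N|\ge2$, then by (ii) there is $v\in N$ for whom $o$ is not special. So $I$ contains all candidates special for $v$. By (iii), a voter $u\ne v$ can rank $j$ below all of $I$ only if $j$ is low for $u$. Thus $s_{I\succ j}\le41/n\le\frac14$ by (i). Lemma~\ref{lem:ml} gives $q(\F\setminus I)\le2(n-|N|)/n$, and \eqref{eq:half} follows.

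\subsection{A fixed number of at least four voters}

Let $Y_{vj}=-\log(1-X_{vj})$ and $B=\log m$. The $Y_{vj}$ are independent standard exponentials, so for $y\ge0$ a given candidate has $Y_j>y$ coordinatewise with probability $e^{-\sum_vy_v}$. The best candidates thus behave like divisions of a budget $B$ among the voters.

Fix $n\ge4$. For each fixed $\eta>0$, the following hold w.h.p.
\begin{enumerate}[(i)]
\item Every candidate has $\sum_vY_{vj}\le(1+\eta)B$.
\item For every $y\ge0$ with $\sum_vy_v\le(1-\eta)B$, some candidate has $Y_j>y$.
\item If $t$ is the favorite of $v$, then $Y_{ut}\le\eta B$ for all $u\ne v$.
\end{enumerate}
Here (i) follows from the tail of the gamma distribution, and (ii) from a union bound over the $O(B^n)$ integer vectors $\lceil y\rceil$. For (iii), the identity of $t$ is independent of the other voters' scores. The three statements remain true w.h.p.\ if $\eta=\eta_m$ tends to zero slowly enough.

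Consider any sequence of outcomes satisfying (i)--(iii) with $\eta_m\to0$, and any maximal lotteries $q$. We claim that $q\{j:Y_{vj}\le\eta_mB\}\to0$ for every $v$. If not, then along a subsequence the law of $Y_j/B$, with $j$ drawn from $q$, converges weakly to a law $\mu$ with $\mu(y_v=0)>0$. By (i), $\mu$ is supported on $\{y\ge0:\sum_uy_u\le1\}$. By (ii), the bound $Mq\le\frac12\one$ and the portmanteau theorem,
\[ \sum_u\mu(y_u<a_u)\le\frac n2\qquad\text{for all }a\ge0\text{ with }\sum_ua_u<1. \]
Left-continuity extends this to $\sum_ua_u\le1$. Lemma~\ref{lem:noatom} shows that no such $\mu$ exists, which proves the claim.

By the claim and (iii), a voter $u$ contributes $o(1)$ to the left side of \eqref{eq:half} whenever $N$ contains a voter other than $u$. If $|N|=1$, the left side is therefore at most $\frac1n+o(1)$, which is less than $\frac{n-1}{2n}$ because $n\ge4$. If $2\le|N|<n$, it is $o(1)$, while the right side is at least $\frac1{2n}$. If $|N|=n$, it is zero by Lemma~\ref{lem:ml}.

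\subsection{Three voters}

For $n=3$ we have $\frac1n=\frac{n-1}{2n}$, so the error term above cannot be tolerated. We need a lottery whose entire support is ranked by each voter above the favorites of the other two. Keep $Y$ and $B$ as before, and put $\ell=\log B$. Call $j$ \emph{inner} if $Y_{vj}>\ell$ for all $v$.

Let $\mathcal G$ now be the family of functions $g(y)=\sum_vg_v(y_v)$ on $[0,2B]^3$ in which each $g_v$ is nondecreasing, depends only on $\lfloor y_v\rfloor$, and takes values in $[0,1]\cap\frac1B\mathbb Z$. Counting monotone lattice paths gives $|\mathcal G|=2^{O(B)}$. The following hold w.h.p.
\begin{enumerate}[(i)]
\item If $t$ is the favorite of $v$, then $Y_{ut}<\ell$ for all $u\ne v$.
\item No candidate has $\sum_vY_{vj}>B+3\ell$, and at most $B^{1.8}$ have $\sum_vY_{vj}>B+\ell/4$.
\item For every $y\ge0$ with $\sum_vy_v\le B-\ell$, some candidate has $Y_j>y$.
\item For all $g\in\mathcal G$, if $\{y\in(\ell,2B]^3:g(y)>3/2\}$ has probability at least $B^{5/4}/m$ under the law of $Y_j$, then it contains some $Y_j$.
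\end{enumerate}
Statement (i) holds because $\ell\to\infty$. The two expected counts in (ii) are $O(1/B)$ and $O(B^{7/4})$, since $\Pr[\sum_vY_{vj}>t]=e^{-t}(1+t+t^2/2)$. Rounding $y$ up to an integer vector shows that (iii) fails with probability $O(B^3)\exp(-e^{-3}B)$. Finally, (iv) fails with probability at most $2^{O(B)}\exp(-B^{5/4})$.

Suppose that some lottery $q$ on the inner candidates has $Mq\le\frac12\one$. By (i), the left side of \eqref{eq:half} is then at most $\frac13$ when $|N|=1$, and zero when $|N|\ge2$. So $D(\sigma)\le2$.

Suppose that there is no such lottery. By the minimax theorem, there is $z\in\Delta_\F$ with $(z^TM)_j>\frac12$ for every inner $j$. With $F_v(t)=z\{i:Y_{vi}\le t\}$, this says that
\begin{equation}\label{eq:inner}
\sum_vF_v(Y_{vj})<\frac32\qquad\text{for every inner }j.
\end{equation}
We derive a contradiction in three steps.

\emph{Step 1: no candidate exceeds this bound by much.} Put $L=\frac23(B-4\ell)$ and $\varepsilon=7\ell/L$, so that $(B+3\ell)/L=\frac32+\varepsilon$. Let $H_v(a)=F_v(\ell+La)$ for $a\ge0$. By (iii) and \eqref{eq:inner}, $\sum_vH_v(a_v)\le\frac32$ whenever $\sum_va_v\le\frac32$. By (ii), $\sum_v\int_0^\infty(1-H_v)\le\frac32+\varepsilon$. Lemma~\ref{lem:stable} gives an absolute constant $C$ such that
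\begin{equation}\label{eq:pointwise}
\sum_vF_v(\max\{y_v,\ell\})\le\frac32+C\varepsilon\qquad\text{for all }y\ge0\text{ with }\sum_vy_v\le B+3\ell.
\end{equation}

\emph{Step 2: $z$ is spread out.} Draw $i$ and $j$ independently from $z$, and let $c_v$ be the probability that $\max\{Y_{vi},\ell\}=\max\{Y_{vj},\ell\}$. Then $c_v\ge\|z\|^2$ and $c_v\ge F_v(\ell)^2$. By symmetry, $\E F_v(\max\{Y_{vj},\ell\})=(1+c_v)/2$. Sum over $v$, using \eqref{eq:inner} when $j$ is inner and \eqref{eq:pointwise} otherwise. This gives
\[ \frac12\sum_vc_v\le C\varepsilon\sum_vF_v(\ell)\le C\varepsilon\sqrt{3\sum_vc_v}. \]
Hence $\|z\|=O(\varepsilon)$. By (ii) and Cauchy--Schwarz, the candidates with $\sum_vY_{vj}>B+\ell/4$ have total weight $O(B^{0.9}\varepsilon)=o(1)$. Using (ii) again,
\begin{equation}\label{eq:budget}
\sum_jz_j\sum_vY_{vj}\le B+\ell/4+o(\ell).
\end{equation}

\emph{Step 3: a candidate with a slightly larger budget defeats $z$.} Let $\nu$ be the disc distribution of Appendix~\ref{app:budget}. It has uniform $[0,1]$ marginals, and is absolutely continuous on the plane $\sum_va_v=\frac32$. Put $L'=\frac23(B+\ell/2)$, and let $y=L'a$ with $a$ drawn from $\nu$. By \eqref{eq:budget}, for large $m$,
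\[ \E\sum_vF_v(y_v)\ge3-\frac1{L'}\sum_jz_j\sum_vY_{vj}\ge\frac32+\frac{\ell}{3B}. \]
By \eqref{eq:pointwise}, the sum inside the expectation never exceeds $\frac32+O(\ell/B)$. It is therefore at least $\frac32+\frac\ell{6B}$ with probability bounded away from zero. Discard the event that some $y_v\le\ell$, which has probability $o(1)$. By absolute continuity of the fixed measure $\nu$, the remaining points $y$ form a set of area $\Omega(B^2)$ in the plane $\sum_vy_v=B+\ell/2$.

Define $g\in\mathcal G$ by $g_v(t)=\frac1B\lfloor BF_v(\lfloor t\rfloor)\rfloor\le F_v(t)$. For each remaining $y$ and each $s\in[1,2]$, we have $g(y+s\one)\ge\frac32+\frac\ell{6B}-\frac3B>\frac32$. The points $y+s\one$ fill a volume $\Omega(B^2)$, on which the density of $Y_j$ is at least $e^{-6}/(m\sqrt B)$. So the region in (iv) has probability $\Omega(B^{3/2}/m)$, and it contains a candidate. That candidate is inner and violates \eqref{eq:inner}.

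This contradiction completes the proof of Theorem~\ref{thm:many}.\qed

\appendix
\section{Two lemmas on dividing a budget}\label{app:budget}

Both lemmas use random divisions of a budget with uniform marginals as test distributions. These are the classical equilibria of the Colonel Blotto game \cite{GW,Myerson,LP}. The first lemma adapts the familiar fact that equilibrium marginals have no atoms to a setting in which the challenger loses all ties.

\begin{lemma}\label{lem:noatom}
Let $n\ge4$, let $\mu$ be a probability measure on $S=\{y\in\mathbb R_{\ge0}^n:\sum_vy_v\le1\}$, and put $G_v(t)=\mu(y_v<t)$. If $\sum_vG_v(a_v)\le n/2$ for all $a\in S$, then $\mu(y_v=0)=0$ for every $v$.
\end{lemma}
\begin{proof}
Put $L=2/n$ and $\alpha_v=\mu(y_v=0)$, and fix $u\ne v$. Partition the coordinates into groups of size two or three, with $u$ and $v$ in different groups. Independently for each group, draw $U$ uniformly from $[0,1]$. Assign $L(U,1-U)$ to a pair, and $L(U,U',\frac32-U-U')$ to a triple, where $U'=U+\frac12\bmod1$. The resulting vector $a$ has sum 1 and uniform $[0,L]$ marginals, and $a_u$ and $a_v$ are independent. We have
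\[ \frac n2\ge\E\sum_wG_w(a_w)=n-\frac1L\sum_w\E_\mu\min\{y_w,L\}\ge\frac n2. \]
So $y_w\le L$ almost surely for all $w$, $\sum_w\E_\mu y_w=1$, and $\sum_wG_w(a_w)=n/2$ almost surely.

For $0<\delta<L$, transfer $\delta$ from $a_v$ to $a_u$. The hypothesis gives
\[ G_u(s+\delta)-G_u(s)\le G_v(t)-G_v(t-\delta)\qquad\text{for almost every }(s,t)\in[0,L]\times[\delta,L]. \]
Averaging over $t$ gives $\mu(s\le y_u<s+\delta)\le\delta(1-\alpha_v)/(L-\delta)$. By left-continuity this holds for every $s\in(0,L]$. Covering $[s,L]$ by such intervals and letting $\delta\to0$, we obtain $\mu(y_u\ge s)\le(1-\alpha_v)(L-s)/L$. Hence $\E_\mu y_u\le(1-\alpha_v)/n$ for all $u\ne v$. Since these $n$ expectations sum to 1, every $\alpha_v$ is zero.
\end{proof}

The \emph{disc distribution} $\nu$ \cite{GW} is the law of the vector $a\in\mathbb R^3$ with $a_v=\frac12(1+\langle\omega,w_v\rangle)$, where $\omega$ is uniform on the unit sphere and $w_1,w_2,w_3$ are coplanar unit vectors at angles of $120^\circ$. By Archimedes' theorem, its marginals are uniform on $[0,1]$. It is supported on the disc with center $c=\frac12\one$ and radius $\sqrt{3/8}$ in the plane $\sum_va_v=\frac32$. Being a projection of the uniform measure on a sphere, it has a density on this disc that is bounded away from zero.

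\begin{lemma}\label{lem:stable}
There is an absolute constant $C$ with the following property. Let $H_1,H_2,H_3:[0,\infty)\to[0,1]$ be nondecreasing, put $H(a)=\sum_vH_v(a_v)$, and let $0<\varepsilon\le0.01$. Suppose that $H(a)\le\frac32$ for all $a\ge0$ with $\sum_va_v\le\frac32$, and that $\sum_v\int_0^\infty(1-H_v)\le\frac32+\varepsilon$. Then $H(a)\le\frac32+C\varepsilon$ for all $a\ge0$ with $\sum_va_v\le\frac32+\varepsilon$.
\end{lemma}
\begin{proof}
By monotonicity, assume that $\sum_va_v=\frac32+\varepsilon$. Averaging the first hypothesis over $\nu$ gives $\sum_v\int_0^1(1-H_v)\ge\frac32$. So $\int_1^\infty(1-H_v)\le\varepsilon$, and $H_v(1.2)\ge1-5\varepsilon$. If some $a_v\ge1.3$, lowering it to $1.2$ shows that $H(a)\le\frac32+5\varepsilon$.

Otherwise, let $\bar a$ be the multiple of $a$ with sum $\frac32$. Then $\bar a_v\le1.3$ and $a_v\le\bar a_v+\varepsilon$, and $\|\bar a-c\|^2=\sum_v\bar a_v^2-\frac34\le1.2$. Choose $y$ uniformly from $\{y:\sum_vy_v=0,\ \|y\|\le0.05\}$, and put
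\[ r^\pm=c-\tfrac12(\bar a-c)\pm y. \]
Both points lie in the support of $\nu$, because $\sqrt{0.3}+0.05<\sqrt{3/8}$. Also $r^+_v+r^-_v=\frac32-\bar a_v\ge0.2$. With $\theta=1-5\varepsilon$, each of the three vectors
\[ (a_1,\ \theta r_1^+,\ \theta r_1^-),\qquad(\theta r_2^-,\ a_2,\ \theta r_2^+),\qquad(\theta r_3^+,\ \theta r_3^-,\ a_3) \]
is therefore nonnegative and has sum at most $\frac32$. Apply the first hypothesis to each and add. With $\Phi(r)=\frac32-H(\theta r)$, this gives
\[ H(a)-\tfrac32\le\Phi(r_3^+,r_1^+,r_2^+)+\Phi(r_2^-,r_3^-,r_1^-). \]
The function $\Phi$ is nonnegative on the support of $\nu$, and
\[ \E_\nu\Phi=\frac1\theta\sum_v\int_0^\theta(1-H_v)-\frac32\le\frac{3/2+\varepsilon}{\theta}-\frac32=O(\varepsilon). \]
Each of the two arguments of $\Phi$ is uniform on a disc of radius $0.05$ inside the support of $\nu$, so its density is at most an absolute constant times that of $\nu$. Taking expectations over $y$ gives $H(a)\le\frac32+O(\varepsilon)$.
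\end{proof}

\end{document}
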